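# A Short Proof of the Hardness of Necessary and Possible Top-k Winners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A candidate is a necessary top-$k$ winner of a partial voting profile if it finishes among the first $k$ in every completion, and a possible top-$k$ winner if it does so in some completion. Imber and Kimelfeld proved that, when $k$ is part of the input, the first property is coNP-complete and the second is NP-complete. They showed this first for broad classes of positional scoring rules, and later for all rules whose scores are computable in polynomial time. We give a shorter proof of the general result. It uses one gadget, which lets a completion move points from one candidate to another, and one reduction from set cover that serves both problems. For the same rules, the reduction also shows that the possible top-$k$ problem is W[2]-hard with parameter $k$.

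## 1 Introduction

A positional scoring rule turns the rankings of voters into a ranking of candidates: each position on a ballot is worth some points, and candidates are sorted by their totals. Plurality, veto and Borda are the standard examples. When the ballots are only partial orders, the outcome depends on how they are completed. Konczak and Lang [2005] therefore asked which candidates win in every completion and which win in some completion. Such *necessary* winners can be found in polynomial time [Xia and Conitzer, 2011]. Among the so-called pure rules, recognizing *possible* winners is tractable for plurality and veto and NP-complete otherwise [Betzler and Dorn, 2010; Xia and Conitzer, 2011; Baumeister and Rothe, 2012].

Imber and Kimelfeld [2020] asked the same questions about the first $k$ places. Their main result is that both become hard when $k$ is part of the input. They show that the possible top-$k$ problem is NP-complete for all pure rules. They show that the necessary top-$k$ problem is coNP-complete for Borda and for the pure rules whose scores are binary or polynomially frequent. The proof combines three reductions for particular rules, two reductions between rules, and the classification of possible winners.

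The simplest proof we know of is in their subsequent paper [Imber and Kimelfeld, 2021, Theorems 2 and 3], which covers every positional scoring rule with polynomial-time computable scores. It reduces from vertex cover and from independent set, both on regular graphs. Each edge has a block of votes in which its endpoints occupy two fixed adjacent positions while the other candidates rotate. These blocks treat the candidates unequally, so a second profile corrects the totals, using the regularity of the graph. A third profile shifts the threshold for the necessary variant. The total score of each kind of candidate is then calculated.

We prove the same general theorem with blocks that need no correction. We rotate *all* the candidates and erase one comparison in one vote. Such a block either gives everyone the same score or moves a fixed amount from one prescribed candidate to another. The election thus becomes a directed graph of optional transfers, in which set cover has an immediate encoding. Reversing the arcs exchanges the two problems. The correcting profiles, the regularity assumption, the score calculations and the second source problem all disappear, and the only outside result we use is the hardness of set cover. The reduction also gives W[2]-hardness of the possible top-$k$ problem for all of these rules, which both earlier papers state only for plurality. Their results on fixed $k$ and on top-$k$ sets are not our subject.

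The ingredients of the gadget have earlier sources. Circular blocks of votes come from Baumeister, Roos and Rothe [2011]. A full rotation with one *fixed* swap is a known way to adjust scores, and it is the third profile of Imber and Kimelfeld [2021]. Votes with a single undetermined pair appear in that paper and are studied systematically by Dey and Misra [2017]. Our step is to leave the swap inside the rotation undetermined and to build the reduction from these blocks. Imber and Kimelfeld [2020] already use a covering problem, dominating set, for plurality, and they relate the two problems by reversing the votes under binary rules. Reversing arcs is an analogous device that leaves the rule unchanged. Finally, optional transfers resemble the unplayed games of a sports league, where McCormick [1999] showed that it is NP-complete to decide whether a team can reach a given place.

## 2 Preliminaries

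**Voting Profiles and Positional Scoring Rules.** Let $C$ be a set of $m\ge 2$ candidates. A *profile* $\mathbf T$ is a list of linear orders on $C$, called votes. A *positional scoring rule* $r$ specifies, for each $m$, integers
$$r(m,1)\ge\dots\ge r(m,m)\qquad\text{with}\qquad r(m,1)>r(m,m).$$
A vote gives $r(m,j)$ points to the candidate in position $j$, and $s(\mathbf T,c)$ denotes the total that $c$ receives in $\mathbf T$. As in the earlier papers, we assume throughout that $r(m,j)$ is computable in time polynomial in $m$. We assume no relation between the scores for different values of $m$, so the rule need not be pure, and the scores need not be polynomially bounded.

**Partial Profiles.** A *partial profile* $\mathbf P$ is a list of partial orders on $C$. A *completion* of $\mathbf P$ replaces each of them by a linear extension.

**Top-k Winners.** A *tie breaker* is a linear order on $C$. A candidate $x$ *defeats* $c$ in $\mathbf T$ if $x$ has the higher score, or if the scores are equal and $x$ precedes $c$ in the tie breaker. The *rank* of $c$ is one plus the number of candidates that defeat it, and $c$ is a *top-$k$ winner* if its rank is at most $k$. For a fixed rule $r$, we consider two problems whose input is $C$, $\mathbf P$, a tie breaker, a candidate $c$ and a number $k$:

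- $\mathsf{NTW}$: is $c$ a top-$k$ winner in every completion of $\mathbf P$?
- $\mathsf{PTW}$: is $c$ a top-$k$ winner in some completion of $\mathbf P$?

**Additional Notation.** An *arc* is an ordered pair of distinct candidates. The *gain* of a candidate $x$ under a set $F$ of arcs is
$$g_F(x)=(\text{number of arcs of }F\text{ entering }x)-(\text{number of arcs of }F\text{ leaving }x).$$

## 3 Hardness of Top-k Winners

The following theorem contains Theorems 2–5 and Corollaries 1 and 2 of Imber and Kimelfeld [2020], and is equivalent to Theorems 2 and 3 of Imber and Kimelfeld [2021].

**Theorem 1.** *For every positional scoring rule with polynomial-time computable scores, $\mathsf{NTW}$ is coNP-complete and $\mathsf{PTW}$ is NP-complete.*

### 3.1 Proof of Theorem 1

A completion certifies a no-instance of $\mathsf{NTW}$ or a yes-instance of $\mathsf{PTW}$, so only hardness needs proof. We begin with the gadget, which is the only place where the rule matters.

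**Lemma 1.** *Given $C$ and a set $A$ of arcs, one can construct in polynomial time a partial profile whose completions $\mathbf T_F$ correspond to the subsets $F\subseteq A$ and satisfy*
$$s(\mathbf T_F,x)=\lambda+\delta\, g_F(x)\qquad\text{for all }x\in C,$$
*where $\lambda$ and $\delta>0$ depend on neither $F$ nor $x$.*

*Proof.* Choose $\ell$ such that $\delta:=r(m,\ell)-r(m,\ell+1)$ is positive. For each arc $(a,b)\in A$, take a linear order with $a$ in position $\ell$ and $b$ in position $\ell+1$, and form the block of its $m$ cyclic rotations. Every candidate occupies every position once in this block, so all receive the same score.

Now erase the comparison between $a$ and $b$ in the unrotated order. As they are adjacent, this leaves a partial order with exactly two completions. One restores the block. The other swaps $a$ and $b$, which moves $\delta$ points from $a$ to $b$ and changes nothing else. The profile is the concatenation of the blocks, and $F$ is the set of arcs whose swap is made. ∎

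We reduce from *set cover*: given a set $U$, a family $E$ of subsets of $U$ and a number $t$, do at most $t$ members of $E$ cover $U$? This problem is NP-complete [Karp, 1972]. Discarding trivial instances, assume that $U$ is nonempty, that $E$ covers $U$, and that $t\le|E|$. Let $\rho$ be the minimum size of a cover.

The candidates are the elements, the sets, and two new candidates $d$ and $c^*$. The arcs lead from $d$ to every set, and from every set to its elements:
$$C=U\cup E\cup\{d,c^*\},\qquad A=\{(d,e):e\in E\}\cup\{(e,u):u\in e\in E\}.$$
For every $F\subseteq A$ we have $g_F(c^*)=0$ and $g_F(d)\le 0$. Call a member $x$ of $U\cup E$ *stuck* if $g_F(x)\le0$, and let $z(F)$ be the number of stuck members.

**Lemma 2.** *The minimum of $z(F)$ over all $F\subseteq A$ is $\rho$.*

*Proof.* Given a cover $K$, let $F$ consist of the arcs leaving $d$ and the arcs leaving the sets in $K$. Every element and every set outside $K$ has positive gain, so $z(F)\le|K|$.

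Conversely, take any $F$. If an element $u$ is not stuck, then $(e,u)\in F$ for some set $e\ni u$. This set is stuck, because only one arc of $A$ enters it. Hence the stuck sets, together with one set containing each stuck element, cover $U$. Thus $\rho\le z(F)$. ∎

Both parts of the theorem now follow.

**NTW:** Apply Lemma 1 to $A$, and put $c^*$ first in the tie breaker. In $\mathbf T_F$, the candidate $c^*$ defeats exactly the other candidates $x$ with $g_F(x)\le0$, namely $d$ and the stuck ones. Its rank is therefore $m-1-z(F)$, and by Lemma 2 its largest possible rank is $m-1-\rho$. So $\rho\le t$ if and only if $c^*$ is not a necessary top-$(m-2-t)$ winner.

**PTW:** Apply Lemma 1 to $A$ with every arc reversed, which negates all gains, and put $c^*$ last in the tie breaker. In the completion that uses the reverses of the arcs of $F$, the candidate $c^*$ is defeated by exactly the other candidates $x$ with $-g_F(x)\ge0$, again $d$ and the stuck ones. Its rank is therefore $2+z(F)$, and by Lemma 2 its smallest possible rank is $2+\rho$. So $\rho\le t$ if and only if $c^*$ is a possible top-$(t+2)$ winner. ∎

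### 3.2 Other Tie-Breaking Conventions

Imber and Kimelfeld [2020] note that their results also hold when no tie breaker is given, and a top-$k$ winner must instead reach the first $k$ places under *some* tie breaker, or under *every* tie breaker. These conventions amount to putting the distinguished candidate first, or last, in the tie breaker.

**Corollary 1.** *Theorem 1 holds under both of these conventions.*

*Proof.* It remains to treat $\mathsf{NTW}$ with $c^*$ last and $\mathsf{PTW}$ with $c^*$ first. In each case we add one block from Lemma 1, with its swap already made.

For $\mathsf{NTW}$, the block moves $\delta$ points from $d$ to $c^*$. Then $c^*$ still defeats $d$, and it defeats $x\in U\cup E$ exactly when $g_F(x)<1$. For $\mathsf{PTW}$, the block moves $\delta$ points from $c^*$ to $d$. Then $d$ still defeats $c^*$, and $x\in U\cup E$ does so exactly when $-g_F(x)>-1$. Since gains are integers, both conditions say that $x$ is stuck. The ranks of $c^*$ are thus the same as before. ∎

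### 3.3 The Parameter k

Set cover is W[2]-hard with parameter $t$ [Downey and Fellows, 1999], and our reduction to $\mathsf{PTW}$ runs in polynomial time and sets $k=t+2$. This gives the following.

**Corollary 2.** *For every positional scoring rule with polynomial-time computable scores, $\mathsf{PTW}$ is W[2]-hard with parameter $k$, under each of the three tie-breaking conventions.*

## 4 Concluding Remarks

When $k$ is part of the input, the hardness of both top-$k$ problems rests on a single feature of a scoring rule: two adjacent positions have different scores. One such pair of positions lets partial votes simulate any directed graph of optional transfers. The argument needs $k$ to grow, and it leaves untouched the classification of the rules for fixed $k$. It would be interesting to know whether equally short gadgets exist there, and for committee rules that do not simply select the $k$ highest scores.
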